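\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\gexe}{\stackrel{\cdot}{\ge}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Pem}{P_{\mathrm{e}|m}}

\begin{document}
\title{Error Exponents of Private Decoders and of\\ Private Generalized Likelihood Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic decoder is $\beta$--private if changing one received symbol changes the probability of each decision by a factor of at most $e^\beta$. We ask what the best error exponent of such a decoder is, and whether a generalized likelihood decoder (GLD) attains it. For every discrete memoryless channel, every code composition and $\beta\le1$, we find the best exponent at all positive rates to within $\beta^{3/2}/2$. We find it exactly on an interval of high rates in two cases: under a single--letter condition, where it equals a sphere--packing bound, and for the binary symmetric channel BSC($p$) with uniform composition and $e^\beta<(1-p)/p$, where it lies strictly below that bound. For BSC($p$) with $1/4<p<1/2$ and typical balanced random codes, expurgated or not, we also find the best exponent of a GLD, to first order as $\beta\to0$. It is strictly suboptimal. At high rates it requires a non--affine metric, whose privacy can be destroyed by expurgation.
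\end{abstract}

\section{Introduction}

The generalized likelihood decoder (GLD) of Merhav \cite{M17} draws its decision at random, with weights that are exponential in a metric $g$ of the joint type of the codeword and the channel output. Its expurgated exponent was derived from a lower bound on the total weight of the incorrect codewords, valid at every output. The correction \cite{M17c} observes that expurgation may spoil this bound, and recovers the exponent for affine $g$. Tamir and Merhav \cite{TM20} later recovered it for every continuous $g$. As far as the error probability is concerned, then, neither expurgation nor a non--affine metric causes trouble. This letter concerns a property of the GLD for which both of them matter.

That property is sensitivity. At a positive temperature, the decision of a GLD depends only mildly on each received symbol. The largest change that one symbol can cause in the log--probability of a decision is a natural inverse temperature for an arbitrary stochastic decoder. Bounding it by $\beta$ is exactly differential privacy \cite{DMNS06}, and in that language the GLD is an exponential mechanism \cite{MT07}. Without this constraint, the likelihood decoder is optimal up to a factor of two in the error probability \cite{LCV17}. We ask: \emph{what is the best error exponent at a given sensitivity, and does a GLD attain it?}

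Theorem 1 answers the first question for every channel and all positive rates, to first order in $\beta$. It gives the exact answer at high rates under a single--letter condition. Theorem 2 gives the exact answer at high rates for the binary symmetric channel (BSC) with $\beta$ below a threshold, a case where that condition fails. Theorem 3 concerns the second question, for small $\beta$. On every channel with distinct rows, a GLD is suboptimal if its metric is affine or if its privacy survives arbitrary expurgation. On a sufficiently noisy BSC with typical random codes, every GLD is suboptimal, and we find the first--order exponent of the best one.

The closest earlier work is of two kinds. Stochastic decoding with a prescribed metric was studied in \cite{SMG15,M17}, and its capacity was recently characterized in \cite{MG26}. In the privacy literature, there are sample complexity bounds up to constant factors for testing \cite{CKMSU19} and for selection among many hypotheses \cite{BKSW19}, and a leakage bound \cite{AACDP11} that limits the rate over a noiseless channel. Sharp constants are known for e--values between two hypotheses \cite{JGBFR26} and for Bernoulli bandits \cite{AWHOIB25}. The infimal convolution of divergence and total variation that underlies (\ref{Rb}) below appears in \cite{AWHOIB25}. These works do not determine the optimal error exponent of private decoding at a positive rate.

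Our converse proofs use couplings, as in \cite{ASZ21}, together with Plotkin's averaging argument and the familiar device of writing a positive definite kernel as a square. Our decoder uses distance--based scores, in the spirit of the inverse sensitivity mechanism \cite{AD20}. The main new step is to normalize such scores without the usual loss of a factor of two in $\beta$.

\section{Setup and Main Results}

Let $W$ be a discrete memoryless channel with finite alphabets ${\cal X}$ and ${\cal Y}$, and let $P$ be a distribution of full support on ${\cal X}$. We consider sequences of codes $\{\bx_1,\ldots,\bx_M\}$ of length $n$, whose words have a common type $P_n\to P$, with $\frac1n\ln M\to R>0$. A decoder is a conditional distribution $\phi(m|\by)$. Its error probability is $\Pem=\bE_m[1-\phi(m|\bY)]$, where $\bE_m$ refers to $\bY\sim W(\cdot|\bx_m)$. The exponent of a sequence of codes and decoders is $\liminf_n[-\frac1n\ln\max_m\Pem]$.

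Let $d$ be the Hamming distance and let $\beta>0$. A decoder is \emph{$\beta$--private} if
\begin{equation}\label{priv}
\phi(m|\by)\le e^{\beta d(\by,\by')}\phi(m|\by')\qquad\forall\,m,\by,\by'.
\end{equation}
By summation, $1-\phi(m|\cdot)$ then obeys the same inequality. We denote by $E_\beta(R)$ the supremum of the exponents over all codes and all $\beta$--private decoders.

The GLD is
\begin{equation}\label{gld}
\phi(m|\by)=\frac{\exp\{ng(\hat P_{\bx_m\by})\}}{\sum_{m'}\exp\{ng(\hat P_{\bx_{m'}\by})\}},
\end{equation}
where $\hat P$ is the joint type. We allow any real--valued $g$, which may depend on $n$ and on the code. On a subcode, the GLD keeps the same $g$ and sums over the remaining words.

A \emph{random code} consists of $\lceil e^{nR}\rceil$ words drawn independently and uniformly from the type class of $P_n$. We call a code \emph{spread} if the empirical mutual information $\hat I(\bx_m;\bx_{m'})$ is at most $3R$ for all $m\ne m'$. By the union bound, a random code is spread with probability tending to one, and then so are its subcodes. Thus, the typical codes of the ensemble of \cite{M17,M17c} are spread, before and after expurgation.

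For channels $V$ and $V'$, let $D(V)=D(V\|W|P)$, let $I(V)$ be the mutual information under $P\times V$, and let $PV$ be the output distribution. With $\|\cdot\|$ denoting total variation (half the $\ell_1$ norm), let
\[
\Delta(V,V')=\sum_xP(x)\|V(\cdot|x)-V'(\cdot|x)\|.
\]
A distribution on ${\cal Y}$ is regarded as a channel with equal rows. Define
\begin{align}
\Esp(R)&=\min_{\{V,V':\ I(V')\le R\}}\left\{D(V)+[\beta\Delta(V,V')+I(V')-R]_+\right\},\label{esp}\\
R_\beta&=\min_V\,[I(V)+\beta\Delta(W,V)],\label{Rb}
\end{align}
so that $\Esp(R)>0$ if and only if $R<R_\beta$. Finally, let
\[
a=\min_{Q_Y}\Delta(W,Q_Y),\qquad
c=c(P)=\sum_{x,x'}P(x)P(x')\|W(\cdot|x)-W(\cdot|x')\|.
\]

\begin{theorem}
For every $W$, $P$, $\beta>0$ and $R>0$, the following hold.
\begin{enumerate}
\item[(a)] $E_\beta(R)\le\min\{\Esp(R),\ \frac12[\beta c-R]_+\}$.
\item[(b)] If $\beta\le1$, then
\begin{equation}\label{first}
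0\le\left[\min\left\{\beta a-R,\ \frac{\beta c-R}{2}\right\}\right]_+-E_\beta(R)\le\frac{\beta^{3/2}}{2},
\end{equation}
and $E_\beta(R)=\Esp(R)$ whenever $R\ge\beta(2a-c)+\beta^{3/2}$.
\item[(c)] If no minimizer $V$ in (\ref{Rb}) has $PV=PW$, then $E_\beta=\Esp$ on a nonempty interval $(R_0,R_\beta)$.
\end{enumerate}
The lower bounds on $E_\beta$ remain valid if only spread codes are allowed.
\end{theorem}

The condition in (c) holds whenever $\beta<8[\Delta(W,PW)-a]$. This threshold is positive, for example, for every binary--input channel with distinct rows and non--uniform $P$. Some condition is needed, as the next result shows.

Let $W$ be BSC($p$), let $P$ be uniform, and suppose that $0<p<\tau=1/(1+e^\beta)$. Define $\sigma\in(p,\tau)$ by $(1-2\sigma)^2=(1-2p)(1-2\tau)$. With $h$ and $D(\cdot\|\cdot)$ denoting binary entropy and divergence, let
\[
J(u)=\ln\frac{2}{1+e^{-\beta}}-\beta u,\qquad
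K(u)=\min_{0\le t\le1}\{D(t\|p)+\beta[u-t]_+\}.
\]

\begin{theorem}
In this setting, $R_\beta=J(p)>\ln2-h(\sigma)$. If $p<u\le p\tau/\sigma$ and the rate $R=J(u)-K(u)$ exceeds $\ln2-h(\sigma)$, then
\[
E_\beta(R)=K(u)<\Esp(R).
\]
These rates fill a nonempty interval that ends at $R_\beta$. The converse holds also for codes without constant composition.
\end{theorem}

For $u\ge pe^\beta/(1-p+pe^\beta)$, the function $K$ is affine with slope $\beta$, and the curve of Theorem 2 has slope $-1/2$. Incidentally, $J(p)$ is also the capacity found in \cite{MG26} for the GLD with weights $e^{-\beta d(\bx_m,\by)}$, which in general is only $2\beta$--private.

\begin{theorem}
(a) For any $W$ and $P$, consider a sequence of codes with $\beta$--private GLDs. Suppose that $g$ is affine, or that the GLD remains $\beta$--private on every two--word subcode. Then the exponent is at most $[\beta c/2-R]_+$.

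(b) Let $W$ be BSC($p$) with $1/4<p<1/2$ and let $P$ be uniform, so that $a=c=1/2-p$. Let $E_\beta^{\rm gld}(R)$ be the supremum of the exponents of $\beta$--private GLDs, over all metrics and all spread codes with words of weight $\lfloor n/2\rfloor$. Then
\begin{equation}\label{gldcurve}
\lim_{\beta\to0}\frac{E_\beta^{\rm gld}(\beta r)}{\beta}=
\begin{cases}
a/2-r,&0<r\le a/4,\\
(\sqrt a-\sqrt r)^2,&a/4\le r<a.
\end{cases}
\end{equation}
\end{theorem}

If $a>0$, then $c<2a$, by the triangle inequality and because the terms $x=x'$ of $c$ vanish. Hence, for $R=\beta r$ with $0<r<a$ and small $\beta$, the bound of part (a) is strictly below $E_\beta(R)$.

In the setting of part (b), we obtain three first--order exponents, in units of $\beta$:
\begin{center}
\begin{tabular}{l|cc}
decoders & $0<r\le a/4$ & $a/4<r<a$\\ \hline
affine GLDs & $a/2-r$ & $[a/2-r]_+$\\
all GLDs & $a/2-r$ & $(\sqrt a-\sqrt r)^2$\\
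all decoders & $(a-r)/2$ & $(a-r)/2$
\end{tabular}
\end{center}
The third row is strictly above the second at every such rate. The second is strictly above the first for $r>a/4$. By part (a), a nearly optimal GLD at these rates has a non--affine metric and loses its privacy on some subcode. For privacy, therefore, expurgation does interfere with the decoder in the way that was of concern in \cite{M17c}.

We do not determine $E_\beta(R)$ exactly at low rates for fixed $\beta$, and we do not know whether codes that are not spread can improve on (\ref{gldcurve}).

\section{Proof of Theorem 1}

We write $\lexe$ and $\gexe$ for inequalities up to a factor $e^{o(n)}$ that is uniform in the messages and the words. The standard estimates of the method of types \cite{CK11} are used freely. In particular, $\bE\exp\{n\hat I(\bx;\bz)\}$ is bounded by a polynomial in $n$ when $\bx$ is a random codeword and $\bz$ is fixed. The same is true of $\bE_m\exp\{nD(\hat P_{\bY|\bx_m})\}$. In all converse proofs, $E>0$ is a number such that $\max_m\Pem\le\epsilon=e^{-nE}$ for all large $n$.

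\subsection*{Upper bounds}

The first lemma says that a message which is very likely at one output cannot be too unlikely at another.

\begin{lemma}
If $\phi$ is $\beta$--private and $\phi(m|\by)\ge1/2>\phi(m|\by')$, then
\[
[1-\phi(m|\by)]\,\phi(m|\by')\ge\tfrac14e^{-\beta[d(\by,\by')+1]}.
\]
\end{lemma}

\noindent\emph{Proof.} A shortest path from $\by$ to $\by'$ contains consecutive words $\bz,\bz'$ with $\phi(m|\bz)\ge1/2>\phi(m|\bz')$. By (\ref{priv}), the two factors are at least $\frac12e^{-\beta d(\by,\bz')}$ and $\frac12e^{-\beta d(\bz,\by')}$. The two distances add up to $d(\by,\by')+1$. $\Box$

\medskip
Take $V,V'$ with $D(V)<E$ and $I(V')<R$, and approximate them by conditional types, keeping their zero entries. For each $m$, there are two words of these conditional types given $\bx_m$ at distance $n\Delta(V,V')+o(n)$. Apply to both of them a uniformly random permutation of the coordinates that preserves $\bx_m$. Each of the resulting words $\bY,\bY'$ is uniform on its conditional type class.

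We have $\bE[1-\phi(m|\bY)]\lexe e^{-n[E-D(V)]}$. With probability at least $1/2$, the variable $1-\phi(m|\bY)$ is at most twice its mean. In that case, either $\phi(m|\bY')\ge1/2$ or Lemma 1 applies. Thus,
\[
\bE\,\phi(m|\bY')\gexe\exp\{-n[\beta\Delta(V,V')-E+D(V)]_+\}.
\]
For all $m$, the word $\bY'$ lies in the same output type class. Since $\sum_m\phi(m|\cdot)=1$, these $M$ expectations add up to at most $e^{nI(V')+o(n)}$. Therefore,
\[
0<R-I(V')\le[\beta\Delta(V,V')-E+D(V)]_+,
\]
and so $E$ is at most the objective in (\ref{esp}). This is trivially true also when $D(V)\ge E$. The case $I(V')=R$ follows by continuity, upon mixing $V'$ with a small amount of $PV'$. Hence $E\le\Esp(R)$.

For the second bound and $m\ne m'$, couple $\bY\sim W(\cdot|\bx_m)$ and $\bY'\sim W(\cdot|\bx_{m'})$ by independent maximal couplings of their coordinates, and let $d_{mm'}=\bE\,d(\bY,\bY')$. The function $c(\cdot)$ is concave, because
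\[
c(P)=1-\sum_y\int_0^1\big[P\{x:\ W(y|x)>t\}\big]^2\,dt.
\]
Let $P^{(i)}$ be the empirical distribution of the $i$th column of the code. The average of $d_{mm'}$ over pairs of distinct messages then satisfies
\begin{equation}\label{plotkin}
\bar d=\frac{M}{M-1}\sum_{i=1}^nc(P^{(i)})\le nc+o(n).
\end{equation}
By the inequalities of Markov and Chebyshev, the three events
\[
1-\phi(m|\bY)\le8\epsilon,\qquad 1-\phi(m'|\bY')\le8\epsilon,\qquad d(\bY,\bY')\le d_{mm'}+\sqrt n
\]
hold together with probability at least $1/2$. When they do, Lemma 1 for message $m'$ gives $\phi(m'|\bY)\gexe e^{-\beta d_{mm'}}/\epsilon$. Sum over $m'$, average over $m$, and use Jensen's inequality to get $\epsilon\gexe Me^{-\beta\bar d}/\epsilon$. Thus $2E\le\beta c-R$, which completes part (a).

\subsection*{From scores to a private decoder}

Let $s_1,\ldots,s_M$ be real functions on ${\cal Y}^n$, each $\beta$--Lipschitz with respect to $d$. We call them scores, and define
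\[
\pi_m=\bE_m\Big[\min\{1,e^{-s_m(\bY)}\}+\sum_{m'\ne m}e^{s_{m'}(\bY)}\Big].
\]
Normalizing the weights $e^{s_m}$ directly would only guarantee $2\beta$--privacy. We flatten the large weights instead, and add one more weight, so that the normalizing sum varies slowly.

\begin{lemma}
Suppose that
\begin{equation}\label{B}
\sum_m\min\{1,e^{s_m(\by)}\}\le B\qquad\forall\,\by.
\end{equation}
Let $0<\eta\le1/2$ and $e^L=2(B+2)e^\beta/(\eta\beta)$. There is a $\beta$--private decoder with
\[
\Pem\le2e^{4L/\eta}M^\eta\pi_m^{1-\eta}\qquad\forall\,m.
\]
\end{lemma}

\noindent\emph{Proof.} Note that $L>0$. Let
\[
t_m=(1-\eta)s_m-\eta\ln M\quad(1\le m\le M),\qquad t_0=\frac{4L}{\eta}-\max_{m\ge1}t_m,
\]
\[
w_j=\exp\min\{t_j,\ \eta t_j/2,\ L\},\qquad Z=\sum_{j=0}^Mw_j.
\]
Each $\ln w_j$ is $(1-\eta)\beta$--Lipschitz. At every $\by$, some $t_j$ is at least $2L/\eta$, so $Z\ge e^L$.

Let $d(\by,\by')=1$. If $t_j(\by)\ge0$, then $w_j(\by')\le e^{\eta\beta/2}w_j(\by)$. The indices with $t_j(\by)<0$ have total weight at most $B+2$ at $\by$, by (\ref{B}) and the inequality $t_m\le\max\{s_m,-\ln M\}$. Hence,
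\[
Z(\by')\le e^{\eta\beta/2}Z(\by)+(B+2)e^\beta\le\Big(e^{\eta\beta/2}+\frac{\eta\beta}{2}\Big)Z(\by)\le e^{\eta\beta}Z(\by).
\]
Drawing $j$ with probability $w_j/Z$ is therefore $\beta$--private, and it remains so if the outcome $0$ is reported as message $1$. For this decoder,
\begin{align*}
1-\phi(m|\by)&\le\min\{1,e^{4L/\eta-t_m}\}+\sum_{m'\ne m}e^{t_{m'}}\\
&\le e^{4L/\eta}M^\eta\big(\min\{1,e^{-s_m}\}\big)^{1-\eta}+\Big(\sum_{m'\ne m}e^{s_{m'}}\Big)^{1-\eta},
\end{align*}
where the sums run over messages and the last step uses H\"older's inequality. Now apply $\bE_m$ and Jensen's inequality. $\Box$

\medskip
We use the lemma as follows. Suppose that scores are assigned to a random code so that, for some $E>0$,
\begin{enumerate}
\item[(i)] eq.\ (\ref{B}) holds with a polynomial $B$, with probability tending to one;
\item[(ii)] the ensemble average of $\pi_m$ is $\lexe e^{-nE}$.
\end{enumerate}
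By Markov's inequality, some spread code satisfies (\ref{B}) and has $\pi_m\lexe e^{-nE}$ for half of its messages. Keep these messages, with their scores unchanged. This can only decrease $\pi_m$ and the sum in (\ref{B}). Then build the decoder of Lemma 2 for the remaining code. Its exponent is at least $(1-\eta)E-\eta R$, and since $\eta$ is arbitrary, $E_\beta(R)\ge E$. A score that is identically $-\infty$ may be allowed in (i) and (ii), as its message has $\pi_m\ge1$ and is discarded.

To verify (i), we use the following estimate. Let $\xi_m(\by)\in[0,1]$ depend only on $\bx_m$ and $\by$, with $\sum_m\bE\,\xi_m(\by)\le\nu$ for all $\by$. Since $\bE e^{\xi_m}\le e^{2\bE\xi_m}$, the Chernoff and union bounds give
\begin{equation}\label{unif}
\Pr\Big\{\exists\,\by:\ \sum_m\xi_m(\by)>2\nu+n^2\Big\}\le|{\cal Y}|^ne^{-n^2}.
\end{equation}

\subsection*{Lower bounds}

For a joint distribution $Q$ of $(X,X',Y,Y')$ with $Q_X=Q_{X'}=P$, let
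\[
A(Q)=D(Q_{Y|X})+I_Q(X';X,Y),\qquad
\ell(Q)=D(Q_{Y'|X'})+[I_Q(X;X',Y')-R]_+,
\]
\[
F(R,E)=\min_{\{Q:\ \ell(Q)\le E\}}\big[A(Q)+\ell(Q)+\beta Q\{Y\ne Y'\}\big]-R.
\]
We claim that
\begin{equation}\label{ach}
0<E<\Esp(R)\ \mbox{ and }\ 2E<F(R,E)\quad\Longrightarrow\quad E_\beta(R)\ge E.
\end{equation}
By compactness, $\Esp$ and $F$ are lower semicontinuous in $(P,R,E)$. The strict inequalities in (\ref{ach}) thus persist when $P$ is replaced by $P_n$, and we make this replacement in proving the claim.

For a random code, define
\begin{align*}
v_m(\by)&=n\Big(E-D(\hat P_{\by|\bx_m})-\max_{m'\ne m}[\hat I(\bx_{m'};\bx_m,\by)-R]_+\Big),\\
s_m(\by)&=\max_{\{\by':\ v_m(\by')\ge0\}}\,[v_m(\by')-\beta d(\by,\by')],
\end{align*}
with $\max\emptyset=-\infty$. These scores are $\beta$--Lipschitz. Unlike the metric of a GLD, each of them depends on the entire codebook.

For (i), let $\by'$ attain $s_m(\by)$, and let $V$ and $V'$ be the conditional types of $\by'$ and $\by$, respectively, given $\bx_m$. Suppose that $I(V')\le R$. Since $D(V)\le E<\Esp(R)$, the positive part in (\ref{esp}) is nonzero at $(V,V')$, and so
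\[
s_m(\by)\le n[E-D(V)-\beta\Delta(V,V')]\le n[I(V')-R].
\]
In all cases, then, $\min\{1,e^{s_m(\by)}\}\le\xi_m(\by)=\min\{1,e^{n[\hat I(\bx_m;\by)-R]}\}$. Now (i) follows from (\ref{unif}), with a polynomial $\nu$.

For (ii), note that $s_m\ge v_m$ wherever $v_m\ge0$. Hence,
\[
\min\{1,e^{-s_m(\by)}\}\le e^{-v_m(\by)}\le e^{-nE}e^{nD(\hat P_{\by|\bx_m})}\Big(1+\sum_{m'\ne m}e^{n[\hat I(\bx_{m'};\bx_m,\by)-R]}\Big),
\]
whose average over the code and the channel is $\lexe e^{-nE}$. Next, let $\by'$ attain $s_{m'}(\by)$, and let $Q$ be the joint type of $(\bx_m,\bx_{m'},\by,\by')$. Then $0\le v_{m'}(\by')\le n[E-\ell(Q)]$, so that
\[
\ell(Q)\le E,\qquad s_{m'}(\by)\le n[E-\ell(Q)-\beta Q\{Y\ne Y'\}].
\]
The triple $(\bx_m,\bx_{m'},\bY)$ has type $Q_{XX'Y}$ with probability $\lexe e^{-nA(Q)}$. The average of $\sum_{m'\ne m}e^{s_{m'}(\bY)}$ is therefore $\lexe e^{n[E-F(R,E)]}\le e^{-nE}$. This proves (ii), and hence (\ref{ach}).

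We now prove part (b), using Pinsker's inequality and the elementary bound $z-\beta\sqrt{z/2}\ge-\beta^2/8$. By the triangle inequality,
\[
\Delta(V,V')\ge\Delta(W,PV')-\sqrt{D(V)/2}-\sqrt{I(V')/2},
\]
and $\Delta(W,PV')\ge a$. This gives the left inequality in
\begin{equation}\label{spest}
\beta a-R-\beta^2/4\le\Esp(R)\le[\beta a-R]_+.
\end{equation}
The right one follows by taking $V=W$ and a channel $V'$ with equal rows.

Let $0<E<\Esp(R)$, so that $E+R\le\beta a\le\beta$. The divergence of $Q_{XX'Y}$ from $P(x)P(x')W(y|x)$ is $A(Q)$. If $\ell(Q)\le E$, the divergence of $Q_{XX'Y'}$ from $P(x)P(x')W(y|x')$ is at most $E+R\le\beta$. The total variation between the two reference distributions is $c$. Thus,
\[
Q\{Y\ne Y'\}\ge\|Q_{XX'Y}-Q_{XX'Y'}\|\ge c-\sqrt{A(Q)/2}-\sqrt{\beta/2}.
\]
For $\beta\le1$, it follows that $F(R,E)\ge\beta c-R-\beta^2/8-\beta^{3/2}/\sqrt2>\beta c-R-\beta^{3/2}$. By (\ref{ach}),
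\[
E_\beta(R)\ge\min\{\Esp(R),\ (\beta c-R-\beta^{3/2})/2\}.
\]
Together with (\ref{spest}) and part (a), this yields both assertions of part (b).

For part (c), the hypothesis implies $R_\beta>0$, since otherwise $W$ itself would be a minimizer. Let $Q$ attain $F(R_\beta,0)$, and let $V=Q_{Y|X'}$. Since $Q_{Y'|X'}=W$, we have $Q\{Y\ne Y'\}\ge\Delta(W,V)$, and so
\[
F(R_\beta,0)\ge D(Q_{Y|X})+[I(V)+\beta\Delta(W,V)-R_\beta].
\]
Both terms are non--negative. If both vanished, $V$ would be a minimizer with $PV=Q_Y=PW$. Hence $F(R_\beta,0)>0$, and by lower semicontinuity, $F(R,E)>2E$ near $(R_\beta,0)$.

Moreover, $\Esp(R)\to0$ as $R\uparrow R_\beta$. To see this, let $V^*$ be a minimizer in (\ref{Rb}), let $\lambda=R/R_\beta$, and take $V=W$ and $V'=\lambda V^*+(1-\lambda)PV^*$ in (\ref{esp}). Part (c) now follows from (\ref{ach}) and part (a).

Finally, if $PV=PW$, Pinsker's inequality gives $I(V)+\beta\Delta(W,V)\ge\beta\Delta(W,PW)-\beta^2/8$, whereas $R_\beta\le\beta a$. This justifies the sufficient condition stated after the theorem.

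\section{Proof of Theorem 2}

Let $|\bz|$ denote the Hamming weight, and let $\mu_q(\bz)=q^{|\bz|}(1-q)^{n-|\bz|}$.

The line $J$ is tangent to the convex function $\ln2-h$ at $\tau$. Let $V$ and $V'$ have average crossover probabilities $t$ and $t'$. Then $D(V)\ge D(t\|p)$, and by Fano's inequality,
\[
I(V')+\beta\Delta(V,V')\ge J(t')+\beta|t-t'|\ge J(t).
\]
Equality holds for $V=W$ and $V'=$ BSC($\tau$), so $R_\beta=J(p)$. The function $K$ is convex, vanishes at $p$ and is positive beyond $p$, so it is strictly increasing there. For $R=J(u)-K(u)$ with $u>p$, we obtain
\[
\Esp(R)\ge\min_t\{D(t\|p)+[J(t)-R]_+\}=K\big(u+K(u)/\beta\big)>K(u).
\]

Next, let $N$ and $S$ be independent bits with means $p$ and $s$, where $1-2s=(1-2\sigma)/(1-2p)$. Adding $S$ turns a Bernoulli($p$) bit into a Bernoulli($\sigma$) bit, and a Bernoulli($\sigma$) bit into a Bernoulli($\tau$) bit. By the strict form of Jensen's inequality, with $n=1$,
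\[
J(p)-\ln2=\bE\ln\mu_\tau(N)=\bE\ln\bE[\mu_\sigma(N\oplus S)\,|\,N]>\bE\ln\mu_\sigma(N\oplus S)=-h(\sigma).
\]
As $J-K$ is continuous and strictly decreasing, the rates in the theorem form a nonempty interval that ends at $R_\beta$.

For achievability, use a random code with words of weight $\lfloor n/2\rfloor$ and the scores $s_m(\by)=\beta[nu-d(\bx_m,\by)]$. The distribution of a codeword is at most $n+1$ times the uniform distribution on $\{0,1\}^n$. Hence $\bE e^{s_m(\by)}\le(n+1)e^{-nJ(u)}$ for every fixed $\by$. Also, $\bE_m\min\{1,e^{-s_m(\bY)}\}\lexe e^{-nK(u)}$. Thus (ii) holds with $E=K(u)$, and (i) follows from (\ref{unif}).

For the converse, suppose that $E>K(u)$. We first show that the decoder must accept most noise vectors of density $u$. Let $t\in[p,u]$ attain $K(u)$, and couple $\bN_t\sim\mu_t$ and $\bN_u\sim\mu_u$ so that $\bN_t\le\bN_u$ in each coordinate. If $|\bz|$ is within $n^{2/3}$ of $nt$, then $\mu_t(\bz)\le\mu_p(\bz)e^{nD(t\|p)+O(n^{2/3})}$. By the inequalities of Markov and Chebyshev, with probability tending to one uniformly in $m$,
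\[
1-\phi(m|\bx_m\oplus\bN_t)\le e^{-n[E-D(t\|p)]+n^{3/4}},\qquad d(\bN_t,\bN_u)\le n(u-t)+n^{2/3}.
\]
On this event, (\ref{priv}) gives $1-\phi(m|\bx_m\oplus\bN_u)\lexe e^{-n[E-K(u)]}$. Therefore, the set
\[
{\cal A}_m=\{\bz:\ |\bz|\ge nu-n^{2/3},\ \phi(m|\bx_m\oplus\bz)\ge1/2\}
\]
satisfies $\mu_u({\cal A}_m)\to1$, uniformly in $m$.

We now show that this forces errors on the other messages. Let ${\cal A}_m^+$ consist of the vectors that dominate some member of ${\cal A}_m$ in each coordinate. For $\bz\in{\cal A}_m^+$, (\ref{priv}) gives
\[
\phi(m|\bx_m\oplus\bz)\gexe e^{-\beta(|\bz|-nu)}=2^ne^{-nJ(u)}\mu_\tau(\bz).
\]
Hence, for $m'\ne m$ and $\bw=\bx_m\oplus\bx_{m'}$,
\begin{equation}\label{leak}
\bE_{m'}\phi(m|\bY)\gexe2^ne^{-nJ(u)}\Pr\{\bN_\tau\in{\cal A}_m^+,\ \bN_\tau\oplus\bN_p=\bw\},
\end{equation}
where $\bN_\tau\sim\mu_\tau$ and $\bN_p\sim\mu_p$ are independent.

By the inequality of the means, $\sigma\ge(p+\tau)/2\ge\sqrt{p\tau}$, and so $u\le p\tau/\sigma\le\sigma$. Let $\bN,\bN'\sim\mu_\sigma$ be independent. Obtain $\tilde{\bN}\sim\mu_u$ by keeping each $1$ of $\bN$ independently with probability $u/\sigma$. By the definition of $\sigma$, the sums $\bN\oplus\bN'$ and $\bN_\tau\oplus\bN_p$ have the same distribution, say $\mu_\delta$. Given that the relevant sum equals $\bw$, each of $\bN_\tau$ and $\tilde{\bN}$ has independent coordinates, with the following probabilities of a $1$:
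\[
\begin{array}{c|cc}
&w_i=0&w_i=1\\ \hline
\bN_\tau&p\tau/(1-\delta)&\tau(1-p)/\delta\\
\tilde{\bN}&u\sigma/(1-\delta)&u(1-\sigma)/\delta
\end{array}
\]
The first row dominates the second, and ${\cal A}_m^+$ is an increasing set. The probability in (\ref{leak}) is therefore at least
\[
\Pr\{\tilde{\bN}\in{\cal A}_m,\ \bN\oplus\bN'=\bw\}
=\bE\big[1\{\tilde{\bN}\in{\cal A}_m\}\,\mu_\sigma(\bx_m\oplus\bN\oplus\bx_{m'})\big].
\]
Let $m$ be uniformly distributed, and let $P_U$ be the distribution of $\bU=\bx_m\oplus\bN$. Summing over $m'\ne m$ and averaging over $m$, we get
\[
\epsilon\gexe2^ne^{-nJ(u)}\,\bE\big[1\{\tilde{\bN}\in{\cal A}_m\}\,\big(MP_U(\bU)-\mu_\sigma(\bN)\big)\big].
\]
The integrand is non--negative. With probability at least $1/2$, $P_U(\bU)\ge2^{-n-1}$. Since $R>\ln2-h(\sigma)$, we also have $\mu_\sigma(\bN)\le M2^{-n-2}$ with probability tending to one. The expectation is thus at least $[\frac12-o(1)]M2^{-n-2}$. It follows that $E\le J(u)-R=K(u)$, a contradiction. The composition of the code was not used.

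\section{Proof of Theorem 3}

\subsection*{Part (a)}

Let $\Lambda_{mm'}(\by)=\ln[\phi(m|\by)/\phi(m'|\by)]$. For a GLD, this function is the same on every subcode that contains both words. We show that under either hypothesis,
\begin{equation}\label{odds}
\Lambda_{mm'}(\by)-\Lambda_{mm'}(\by')\le\beta d(\by,\by')+O(1),
\end{equation}
uniformly in $m,m',\by,\by'$.

On a two--word subcode, the less likely message has probability between $\frac12e^{-|\Lambda_{mm'}|}$ and $e^{-|\Lambda_{mm'}|}$. Suppose that the GLD is private there. If the two values of $\Lambda_{mm'}$ have the same sign, then (\ref{odds}) follows from (\ref{priv}). If their signs differ, it follows from Lemma 1.

If $g$ is affine, then $\Lambda_{mm'}$ is a sum of single--letter terms. Choose $\by^0$ with $\phi(m|\by^0)\ge1-\epsilon$, and vary its $i$th symbol. Then $\phi(m|\cdot)$ stays above $1-e^\beta\epsilon$, and $\ln\phi(m'|\cdot)$ varies by at most $\beta$. The $i$th term thus varies by at most $\beta+O(\epsilon)$, and (\ref{odds}) follows since $n\epsilon\to0$.

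Applying (\ref{odds}) to the coupling used for (\ref{plotkin}), we get
\[
\bE_m\Lambda_{mm'}+\bE_{m'}\Lambda_{m'm}\le\beta d_{mm'}+O(1).
\]
The average of $\bE_m\Lambda_{mm'}$ over pairs of distinct messages is therefore at most $n\beta c/2+o(n)$. On the other hand, by Jensen's inequality,
\[
\frac1{M-1}\sum_{m'\ne m}\Lambda_{mm'}(\by)\ge\ln(M-1)+\ln\phi(m|\by)-\ln[1-\phi(m|\by)].
\]
Again by Jensen's inequality, $-\bE_m\ln[1-\phi(m|\bY)]\ge nE$. Also, $\phi(m|\bY)\ge1/2$ with probability at least $1-2\epsilon$, and hence $\phi(m|\cdot)\ge e^{-\beta n}/2$ everywhere. This gives $\bE_m\ln\phi(m|\bY)\ge-\ln2-2\epsilon\beta n$. Altogether, $R+E\le\beta c/2$.

\subsection*{Part (b): achievability}

We use the alphabet $\{\pm1\}$, and write
\[
\langle\bx,\by\rangle=\frac1n\sum_ix_iy_i,\qquad\theta=1-2p=2a,\qquad R=\beta r,\qquad\rho=\sqrt{6R},\qquad\zeta=3\rho.
\]
Note that $\zeta\to0$ as $\beta\to0$. By elementary calculus, the right--hand side of (\ref{gldcurve}) equals
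\begin{equation}\label{kappa}
\max_{0\le\kappa\le1/2}\ \kappa\Big(a-\frac{r}{1-\kappa}\Big).
\end{equation}

Fix $0<\kappa<1/2$ with $r/(1-\kappa)<a$, and a small $\eta\in(0,1-2\kappa)$. Define a continuous, piecewise linear function $G$ as follows. It vanishes up to $\zeta$, then rises with slope $(1-\kappa-\eta)/2$ until it reaches the value $(1-\eta)r$, and then continues with slope $\kappa/2$. Use the GLD with weights $w_m(\by)=\exp\{n\beta G(\langle\bx_m,\by\rangle)\}$.

For a random code with words of weight $\lfloor n/2\rfloor$, Hoeffding's inequality gives $\Pr\{\langle\bx_m,\by\rangle>\zeta\}\le(n+1)e^{-n\zeta^2/2}$. By (\ref{unif}), with probability tending to one, every $\by$ has at most polynomially many codewords with correlation above $\zeta$. Since $G$ is $\frac12$--Lipschitz and $G(0)=0$, Hoeffding's lemma gives
\[
\bE\,w_{m'}(\by)\lexe e^{n\beta^2/8},\qquad\bE_m[1/w_m(\bY)]\lexe e^{-n\beta G(\theta)+n\beta^2/8}.
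\]
Now $\Pem\le\bE_m\sum_{m'\ne m}w_{m'}/w_m$, and this bound only decreases under expurgation. Keeping the better half of a suitable code, we obtain a spread code with the above counting property and exponent at least $\beta[G(\theta)-r]-\beta^2/4$. As $\beta\to0$ and then $\eta\to0$, $G(\theta)-r$ tends to the objective in (\ref{kappa}).

It remains to check privacy for the expurgated code. Let $Z$ be the sum of its weights. All weights are at least $1$, so $Z\gexe e^{n\beta r}$ everywhere. Let $d(\by,\by')=1$. If $\langle\bx_m,\by'\rangle\le\zeta$, or if $w_m(\by)\ge e^{n\beta(1-\eta)r}$, then $w_m(\by')\le e^{\beta\kappa}w_m(\by)$. The remaining codewords are polynomially many, and each has $w_m(\by')\le e^{n\beta(1-\eta)r+\beta}$. Hence $Z(\by')\le[e^{\beta\kappa}+o(1)]Z(\by)$. Since each $\ln w_m$ is $(1-\kappa-\eta)\beta$--Lipschitz, the GLD is $\beta$--private for large $n$.

The affine choice $G(v)=v/4$ is $\beta$--private on every code, since then $\ln w_m$ and $\ln Z$ are both $\beta/2$--Lipschitz. The same error estimate gives it the exponent $\beta(a/2-r)-\beta^2/4$ at least. With part (a), this establishes the first row of the table in Section 2.

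\subsection*{Part (b): converse}

It suffices to consider $n$ divisible by $4$. Fix $\theta_1\in(\theta,1/2)$, which is possible since $p>1/4$. Let $\beta$ be so small that $\zeta<\theta$ and $2\theta_1<1-\rho$. By Pinsker's inequality, distinct words of a spread code have correlation at most $\rho$ in absolute value.

For a balanced $\by$, that is, one of weight $n/2$, the joint type of $(\bx_m,\by)$ is determined by $\langle\bx_m,\by\rangle$, which is a multiple of $4/n$. On such words, write $g=\beta G(\langle\bx_m,\by\rangle)$. Subtract a constant so that $G(0)=0$, and extend $G$ by linear interpolation. For an interval $I$ between consecutive grid points, let $f(I)$ be twice the slope of $G$ on $I$. We constrain $f$ by testing privacy at outputs that are correlated with exactly two codewords.

\emph{Test outputs.} Fix two codewords $\bx,\bx'$ and grid points $v,v'\in[-\theta_1,\theta_1]$. Draw independent $Y_i\in\{\pm1\}$ with means $\lambda x_i+\lambda'x_i'$, where
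\[
\lambda\pm\lambda'=\frac{v\pm v'}{1\pm\langle\bx,\bx'\rangle}.
\]
Then $|\lambda|+|\lambda'|\le2\theta_1/(1-\rho)<1$. The means of $\sum_iY_i$, $\langle\bx,\bY\rangle$ and $\langle\bx',\bY\rangle$ are $0$, $v$ and $v'$. For every other codeword $\bx''$, the mean of $\langle\bx'',\bY\rangle$ is at most $\rho$ in absolute value. By Hoeffding's inequality,
\begin{equation}\label{others}
\Pr\{|\langle\bx'',\bY\rangle|>2\rho\mbox{ for some such }\bx''\}\le2Me^{-3nR}.
\end{equation}
With probability tending to one, each of the eight patterns of $(x_i,x_i',Y_i)$ occurs a linear number of times, within $o(n)$ of its mean.

Count the positions with $Y_i=1$ in each of the four cells of $(x_i,x_i')$. Keep the count in the cell $(+,+)$. Exact balance and the exact correlations $v,v'$ then prescribe integer values for the other three counts, and these are reached by $o(n)$ flips. Thus, for large $n$, there is a balanced $\by$ in which all eight patterns occur, with
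\[
\langle\bx,\by\rangle=v,\qquad\langle\bx',\by\rangle=v',\qquad|\langle\bx'',\by\rangle|\le\zeta\quad\mbox{for all other codewords}.
\]

\emph{Slope constraints.} Flip this $\by$ at one position of pattern $(+,-,-)$ and one of pattern $(-,+,+)$. The word stays balanced. The first correlation moves up across $I=[v,v+4/n]$, and the second moves down across $I'=[v'-4/n,v']$. The log--odds of $\bx$ against $\bx'$ change by $2\beta[f(I)+f(I')]$, whereas each of the two log--probabilities changes by at most $2\beta$. Taking $I=I'$ gives $|f|\le1$ on the grid intervals within $[-\theta_1,\theta_1]$. In particular, the other codewords have total weight at most $Me^{n\beta\zeta/2}$ at $\by$.

Now suppose that
\begin{equation}\label{dom}
\max\{G(v),G(v')\}\ge r+\zeta-2/n,\qquad|G(v)-G(v')|\ge n^{-1/2}.
\end{equation}
Then one of the two messages has probability $1-o(1)$ at $\by$. By (\ref{priv}), the same is true after the two flips, so its log--probability changes by only $o(1)$. Hence, uniformly under (\ref{dom}),
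\begin{equation}\label{slopes}
f(I)+f(I')\le1+o(1).
\end{equation}

\emph{The height that $G$ must reach.} Write $E=\beta\gamma$. We may assume that $\gamma>2\zeta$, as otherwise the final bound below is immediate. When $\bx_m$ is sent, the output is balanced and has correlation $\theta+O(1/n)$ with $\bx_m$ with probability $e^{-o(n)}$. As in (\ref{others}), all other correlations are at most $\zeta$ in absolute value, except with exponentially small probability. Therefore,
\[
\Pem\gexe\min\{1,e^{n\beta[r-\zeta/2-G(\theta)]}\},
\]
and so $G(\theta)\ge r+\gamma-\zeta>r+\zeta$ for large $n$.

Among the grid intervals that contain a point of $[0,\theta]$ where $G\ge r+\zeta$, let $I$ maximize $f$. Then $0<f(I)\le1$. Put $\kappa=\min\{f(I),1-f(I)\}\le1/2$. Apply (\ref{slopes}) to this $I$ and to every $I'$ that meets $[0,\theta]$. Condition (\ref{dom}) can fail only if the values of $G$ on $I'$ lie in a window of width $O(n^{-1/2})$ around its values on $I$. Outside this window, we obtain on $[0,\theta]$
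\[
f\le1-\kappa+o(1)\quad\mbox{everywhere},\qquad f\le\kappa+o(1)\quad\mbox{where }G\ge r+\zeta.
\]
On $[0,\theta]$, the function $G$ must climb through the levels $[0,r]$ and through the levels $[r+\zeta,r+\gamma-\zeta]$. Since its slope is $f/2$ and $\theta=2a$,
\[
\frac{r-o(1)}{1-\kappa+o(1)}+\frac{\gamma-2\zeta-o(1)}{\kappa+o(1)}\le a.
\]
Letting $n\to\infty$ shows that $\gamma$ exceeds (\ref{kappa}) by at most $2\zeta$. Letting $\beta\to0$ completes the proof.

\end{document}
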